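\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{Rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Wardrop equilibria: how close general networks can come to the isotropic model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The isotropic model of Carlier, Jimenez and Santambrogio is the basic continuous model of congested traffic. We determine when it is a limit of Wardrop problems on dense networks. It is a limit of one-way networks with overpasses. It is never a limit of planar networks, nor of networks whose arcs are shared by both directions, whatever their geometry and their congestion functions. For the latter networks and power costs we find the exact size of the gap. Under capacity constraints it is the Grothendieck constant of order $d$ in $\RR^d$, and it is $\pi/2$ for planar networks.
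\end{abstract}

\section{Introduction}

In a Wardrop equilibrium \cite{W}, each user of a congested network follows a fastest route, given the routes of the others. Such equilibria minimize a convex functional of the arc loads \cite{BMW}. Carlier, Jimenez and Santambrogio \cite{CJS} introduced a continuous counterpart for a planar city. There, users follow arbitrary curves, and the time spent near a point depends only on the total traffic through it. Much of the theory of congested optimal transport, for instance \cite{BCS}, concerns this isotropic model.

One would like to obtain it as a limit of dense networks. Baillon and Carlier \cite{BC} passed to the limit on cartesian grids and found a different model, which remembers the axes. Hatchi \cite{H} treated general networks in $\RR^d$ with non-crossing arcs. His introduction lists the isotropic model among the cases covered, but his limit functionals involve finitely many directions, each with its own congestion. Using more and more directions does not settle the matter, because in the isotropic model every direction has to compete for the \emph{same} road space.

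In this paper we ask whether any sequence of networks converges to the isotropic model and, if not, how close one can get. We assume no periodicity and no bound on degrees or coefficients. The error is measured by a factor $\kappa\ge1$ on the demand, which we call the distortion. Distortion $1$ means $\Gamma$-convergence of the optimal values. The answer depends on two features of the networks: whether arcs may cross without meeting, and whether they are one-way or two-way. On a two-way arc, such as a footpath or an undirected communication link, opposite streams congest each other, as they do in the isotropic model.

Our first result holds for every congestion function. The isotropic model is a limit of one-way networks with overpasses. Planar networks and two-way networks stay at a positive distance from it, even if the congestion function of each arc may be chosen freely. In particular, the model of \cite{CJS} is not the limit of any sequence of road networks drawn in the city without crossings.

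Our second result gives the least distortion when traveling times are proportional to the power $q-1$ of the load. The case $q=\infty$ stands for capacity constraints.
\begin{center}
\begin{tabular}{l|c|c|c}
networks & $1<q\le\infty$ & $q=2$, $d=2$ & $q=\infty$\\ \hline
one-way & $1$ & $1$ & $1$\\
two-way & $K_q(d)$ & $\pi/\sqrt8$ & $K_G(d)$\\
planar two-way & $\frac\pi2\|\cos\|_q$ & $\pi/\sqrt8$ & $\pi/2$
\end{tabular}
\end{center}
Here $K_G(d)$ is the real Grothendieck constant of order $d$, and $K_q(d)$ is its $L^q$ analogue. For planar one-way networks we obtain explicit bounds but not the exact constant.

Continuous limits of given families of networks have also been studied by Aldous \cite{A} and by Gladbach, Maas and Portinale \cite{GMP}. Our question goes the other way. It is closer to the realizability problems of homogenization \cite{MC,CS}, and to the constraints that planarity imposes on linear resistor networks \cite{CIM}. The proofs borrow several classical ideas. The obstruction for two-way networks is a chained Bell inequality \cite{BrC}. On a one-way arc the load has no sign and that argument fails. We replace it by a degree argument in the manner of van Kampen \cite{vK}, made quantitative by viewing arcs as rectangles as in \cite{BSST}. The sharp planar constant relies on the theorem of Okamura and Seymour \cite{OS}.

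Section 2 describes the discrete model, and Section 3 contains the statements. The lower bounds are proved in Section 4 and the optimal networks are built in Section 5. Section 6 shows that the obstructions disappear in the long-term problem.

\section{The discrete model}

\subsection{Notations}

Throughout, $d\ge2$ and $\Omega\subset\RR^d$ is open, bounded and convex.

\textbf{Networks:} A network $\Nc$ consists of finitely many nodes in $\Ob$ and a finite set $E$ of arcs. An arc $e$ is a segment joining two distinct nodes $e^-$ and $e^+$. Parallel arcs are allowed. In a \emph{one-way} network, $e$ can only be traveled from $e^-$ to $e^+$. This is the setting of \cite{BC,H}, where a street with independent lanes is a pair of opposite arcs. In a \emph{two-way} network, every arc can be traveled in both directions. A network is \emph{planar} if $d=2$, no node lies in the relative interior of an arc, and any two arcs that meet have a common endpoint.

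\textbf{Paths:} A path $\sigma$ is a finite sequence of consecutive passages through arcs, from a node $\sigma^-$ to a node $\sigma^+$. It may repeat arcs or reduce to one node. For $\xi\in\RR_+^E$, we write $\xi(\sigma)$ for the sum of $\xi_e$ over the passages of $\sigma$. In a planar network, two paths without a common node are disjoint subsets of the plane.

\textbf{Flows:} A flow $w$ gives nonnegative masses to finitely many paths. Its total mass is $|w|$, and its transport plan is $\gamma^w=\sum_\sigma w(\sigma)\delta_{(\sigma^-,\sigma^+)}$. The load $m^w_e$ is the total mass of the passages through $e$. The net flow $j^w_e$ is the same sum, with passages from $e^+$ to $e^-$ counted negatively. Thus $|j^w|\le m^w$, and $j^w=m^w$ on one-way networks. For a function $u$ on the nodes, set $\nabla u(e)=u(e^+)-u(e^-)$. Then
\begin{equation}\label{parts}
\langle j^w,\nabla u\rangle:=\sum_e j^w_e\,\nabla u(e)=\int (u(y)-u(x))\,d\gamma^w(x,y).
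\end{equation}

\subsection{Costs and equilibria}

A \emph{cost function} is a convex, nondecreasing, lower semicontinuous function $G:\RR_+\to[0,\infty]$ that vanishes at $0$ and is finite near $0$. Its conjugate is $H(t)=\sup_{m\ge0}(mt-G(m))$. Each arc carries a cost function $G_e$, with conjugate $H_e$, and we set
\[
\Ec(w)=\sum_eG_e(m^w_e),\qquad V_\Nc(\gamma)=\inf\{\Ec(w):\gamma^w=\gamma\},
\]
with $\inf\emptyset=\infty$. When the traveling times $G_e'$ are continuous, the minimizers are the Wardrop equilibria for the demand $\gamma$ \cite{BMW}.

For $1<q<\infty$ let $G_q(m)=m^q/q$. Let $G_\infty$ be $0$ on $[0,1]$ and $\infty$ elsewhere. In all cases the conjugate is $t^p/p$, where $1/p+1/q=1$. A network is \emph{of type $q$} if $G_e(m)=G_q(m/c_e)$ for some widths $c_e\in(0,\infty]$. If $q<\infty$, the total traveling time at equilibrium is then $qV_\Nc(\gamma)$. An arc with $G_e=0$ is called \emph{free}.

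\section{The main results}

\subsection{The isotropic functional}

Fix a cost function $G$ with $G(m)/m\to\infty$ as $m\to\infty$, so that its conjugate $H$ is finite. For $\gamma\in\mathcal M_+(\Ob\times\Ob)$, let $\Qc(\gamma)$ be the set of finite measures $Q$ on Lipschitz curves $\sigma:[0,1]\to\Ob$ whose image under $\sigma\mapsto(\sigma(0),\sigma(1))$ is $\gamma$. The traffic intensity $i_Q$ is defined by
\[
\int\varphi\,di_Q=\int\!\!\int_0^1\varphi(\sigma(t))|\dot\sigma(t)|\,dt\,dQ(\sigma),\qquad\varphi\in C(\Ob).
\]
The value of the isotropic problem is
\[
V(\gamma)=\inf\Big\{\int_\Omega G(i_Q)\,dx:\ Q\in\Qc(\gamma),\ i_Q\in L^1(\Omega)\Big\}.
\]
Convergence of measures is always weak-$\star$ convergence. We use the following compactness property, from Lemmas 2.7 and 2.8 of \cite{CJS}, whose proofs hold in every dimension:
\begin{equation}\label{comp}
Q_n\in\Qc(\gamma_n),\ \gamma_n\to\gamma,\ i_{Q_n}\to i\quad\Longrightarrow\quad i_Q\le i\text{ for some }Q\in\Qc(\gamma).
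\end{equation}
It implies that $V$ is lower semicontinuous.

\begin{defi}
Let $(\Nc_n)$ be a sequence of networks whose largest arc length tends to $0$, and write $V_n=V_{\Nc_n}$. The sequence has \emph{distortion} $\kappa\ge1$ if, for every $\gamma\in\mathcal M_+(\Ob\times\Ob)$:
\begin{itemize}
\item[(A)] there are $\gamma_n\to\gamma$ with $\limsup V_n(\gamma_n)\le V(\gamma)$;
\item[(B)] whenever $\gamma_n\to\gamma$, one has $\liminf V_n(\gamma_n)\ge V(\gamma/\kappa)$.
\end{itemize}
\end{defi}

For $\kappa=1$ this says that $V_n$ $\Gamma$-converges to $V$. Any rescaling of masses or times, such as those of \cite{BC,H}, can be absorbed in the functions $G_e$.

\begin{Rem}\label{diag}
If a class of networks achieves every distortion $\kappa'>\kappa$, then it achieves $\kappa$. Indeed, let $(U_i)$ be a countable base of relatively compact open subsets of $\mathcal M_+(\Ob\times\Ob)$. Since $V$ is lower semicontinuous, (A) and (B) amount to the countably many conditions
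\[
\limsup_n\inf_{U_i}V_n\le\inf_{U_i}V,\qquad
\liminf_n\inf_{\overline U_i}V_n\ge\inf_{\overline U_i}V(\cdot/\kappa')\quad(\kappa'>\kappa\text{ rational}).
\]
A diagonal sequence satisfies them all.
\end{Rem}

\subsection{The constants}

For a real matrix $A$, let $\nu_q(A)$ be the infimum of $\max_i\|X_i\|_{L^q}$ over all random variables $X_i,Y_k$ on a finite probability space such that
\[
|Y_k|\le1,\qquad\EE[X_iY_k]=A_{ik}.
\]
This is a norm. To check the triangle inequality, take representations $(X,Y)$ and $(X',Y')$ with bounds $a$ and $a'$, and put $t=a/(a+a')$. Then use $(X/t,Y)$ with probability $t$, and $(X'/(1-t),Y')$ otherwise. We define
\[
K_q(d)=\sup\big\{\nu_q\big((v_i\cdot v_k)_{i,k}\big):\ (v_i)\text{ a finite family of unit vectors of }\RR^d\big\}\ge1.
\]

The unit ball of $\nu_\infty$ is the convex hull of the matrices $(x_iy_k)$ with $x_i,y_k=\pm1$. By duality, $K_\infty(d)$ is therefore the least $K$ such that
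\[
\sum B_{ik}\,v_i\cdot v'_k\le K\max_{x_i,y_k=\pm1}\sum B_{ik}x_iy_k
\]
for all matrices $B$ and all unit vectors $v_i,v_k'\in\RR^d$. This is the Grothendieck constant $K_G(d)$, see \cite{P}. One has $K_G(2)=\sqrt2$ by \cite{K}, and $1.43<K_G(3)<1.47$ by \cite{DBV,HQ}. The case $q=2$ corresponds to the little Grothendieck inequality \cite{P}, and we recall the computation.

\begin{lemme}
Let $\theta$ be uniform on the unit sphere. Then $K_q(d)\le\|\theta_1\|_{L^q}/\|\theta_1\|_{L^1}$, with equality for $q=2$. In particular $K_2(2)=\pi/\sqrt8$ and $K_2(3)=2/\sqrt3$.
\end{lemme}

\begin{proof}
For the inequality, take $Y_k=\operatorname{sign}(v_k\cdot\theta)$, and let $X_i$ be the conditional expectation of $v_i\cdot\theta/\EE|\theta_1|$ given these signs.

For $q=2$, let $v_1,\dots,v_N$ become equidistributed, and consider any representation of $(v_i\cdot v_k)$. Put $X=\frac1N\sum X_iv_i$ and $Y=\frac1N\sum Y_kv_k$. Then $\EE[X\cdot Y]=N^{-2}\sum(v_i\cdot v_k)^2\to1/d$. Testing against unit vectors gives $|Y|\le\EE|\theta_1|+o(1)$ and $|X|^2\le(1/d+o(1))\frac1N\sum X_i^2$. Hence $1/d\le K_2(d)\,\EE|\theta_1|/\sqrt d$.
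\end{proof}

We write $\|\cos\|_q$ for the $L^q$ norm of the cosine under the uniform probability on the circle.

\subsection{Statement of the theorems}

\begin{theo}\label{th1}
Let $G$ be any superlinear cost function.
\begin{enumerate}
\item There is a sequence of one-way networks with distortion $1$. If $G=G_q$, they can be taken of type $q$.
\item Suppose that a sequence of planar one-way networks, or a sequence of two-way networks, has distortion $\kappa$. The cost functions of the arcs are arbitrary. Then, for all $\tau>0$ and all even $N\ge4$,
\begin{equation}\label{main}
H\Big(\tau\cos\frac\pi N\Big)\le\Big(1-\frac1{2N}\Big)H(\kappa\tau).
\end{equation}
Consequently $\kappa\ge\kappa_0$, where $\kappa_0>1$ depends only on $G$.
\end{enumerate}
\end{theo}

\begin{theo}\label{th2}
Let $1<q\le\infty$ and $G=G_q$.
\begin{enumerate}
\item The least distortion of a sequence of two-way networks of type $q$ is $K_q(d)$.
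\item The least distortion of a sequence of planar two-way networks of type $q$ is $\frac\pi2\|\cos\|_q$.
\end{enumerate}
\end{theo}

For $q<\infty$, distortion $\kappa$ is a factor $\kappa^q$ on the total traveling time. For planar two-way networks this factor is $\pi^2/8$ with linear traveling times, and $\pi^4/30\approx3.25$ with quartic ones.

\begin{Rem}\label{open}
For planar one-way networks of type $q$, the least distortion is at least $\cos(\pi/N)(1-\frac1{2N})^{-1/p}$ by \eqref{main}. With $q=\infty$ and $N=20$, this exceeds $1.013$. It is at most $\frac\pi2\|\cos\|_q$, as shown in Subsection \ref{lines}. We do not know its exact value.
\end{Rem}

\section{Proof of the lower bounds}

In this section $(\Nc_n)$ is a sequence with distortion $\kappa$. We often omit the index $n$.

\subsection{Test flows and potentials}

Condition (B) produces a single metric that works for all origins and destinations.

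\begin{lemme}\label{dual}
Let $\Phi\in C^1(\RR^d,\RR^d)$, and let $|D\Phi|$ denote the operator norm of its differential. There are $\eta=\eta_n\to0$ and nonnegative arc lengths $\xi=\xi^n$ such that
\[
\xi(\sigma)\ge|\Phi(\sigma^+)-\Phi(\sigma^-)|-\eta\quad\text{for every path }\sigma
\]
and
\[
\limsup_n\sum_eH_e(\xi_e)\le S:=\int_\Omega H(\kappa|D\Phi|)\,dx .
\]
\end{lemme}

\begin{proof}
If $Q\in\Qc(\gamma/\kappa)$, then $\int|\Phi(y)-\Phi(x)|\,d\gamma\le\kappa\int|D\Phi|\,di_Q$. By Young's inequality,
\[
\int|\Phi(y)-\Phi(x)|\,d\gamma\le V(\gamma/\kappa)+S .
\]
Fix $\eta>0$ and put $r(w)=\int(|\Phi(y)-\Phi(x)|-\eta)\,d\gamma^w$. By (B) and the compactness of bounded sets of plans, flows $w_n$ on $\Nc_n$ with $|w_n|\to M<\infty$ satisfy
\begin{equation}\label{fee}
\limsup\,(r(w_n)-\Ec(w_n))\le S-\eta M .
\end{equation}
The same is true along subsequences.

We claim that $r\le\Ec+S+\eta$ for all flows on $\Nc_n$, once $n$ is large. By \eqref{fee}, a sequence of counterexamples would have $|w_n|\to\infty$. The function $r-\Ec$ is concave and vanishes at $0$. It therefore stays nonnegative when these flows are scaled down to mass $(S+1)/\eta$, and this contradicts \eqref{fee}.

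By the claim, the convex cone $\{(m^w,r(w))\}\subset\RR^E\times\RR$ does not meet the open convex set
\[
U=\Big\{(m,t):\ \exists\, m'\in\RR^E_+\text{ with }m_e<m'_e\text{ for all }e,\ t>\sum_eG_e(m'_e)+S+\eta\Big\}.
\]
So some linear form $\alpha t-\xi\cdot m$ is nonpositive on the cone and positive on $U$. As $(0,t)\in U$ for large $t$, we have $\alpha>0$, and we may take $\alpha=1$. As $m_e$ may tend to $-\infty$ in $U$, we have $\xi\ge0$. The sign on the cone gives the bound on $\xi(\sigma)$. The sign on $U$ gives $\sum_eH_e(\xi_e)\le S+\eta$. Finally, let $\eta$ tend to $0$ slowly with $n$.
\end{proof}

Apply the lemma to $\Phi(x)=\tau x$. For a vector $a$ with $|a|=\tau$, define on the nodes
\[
u_a(y)=\inf\{a\cdot\sigma^-+\xi(\sigma):\ \sigma^+=y\}.
\]
Then
\begin{equation}\label{pot}
a\cdot y-\eta\le u_a(y)\le a\cdot y,\qquad\nabla u_a\le\xi .
\end{equation}
On a two-way network we also have $|\nabla u_a|\le\xi$.

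For a unit vector $v$, consider the chords of $\Omega$ directed by $v$, weighted by the Lebesgue measure of $v^\perp$. They have intensity $1$. Their transport plan $\gamma_v$ satisfies $\int(y-x)\,d\gamma_v=|\Omega|v$. If $G(s)<\infty$, condition (A) gives flows $w_v$ with
\begin{equation}\label{test}
\gamma^{w_v}\to s\gamma_v,\qquad\limsup_n\Ec(w_v)\le|\Omega|G(s).
\end{equation}
By \eqref{parts} and \eqref{pot},
\begin{equation}\label{pair}
\langle j^{w_v},\nabla u_a\rangle\to|\Omega|\,s\,v\cdot a .
\end{equation}

\subsection{Arbitrary cost functions}

Fix an even $N\ge4$ and take indices modulo $N$. In a fixed coordinate plane, let $v_k$ be the unit vector of argument $2k\pi/N$, and let $a_l$ be the vector of length $\tau$ and argument $(2l+1)\pi/N$. We call $(k,l)$ \emph{adjacent} if $l\in\{k-1,k\}$. There are $2N$ adjacent pairs, and each has $v_k\cdot a_l=\tau\cos(\pi/N)$.

Young's inequality shows that each term on the right of \eqref{chain} below is nonnegative. The lemma says that in a planar network they cannot all be small.

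\begin{lemme}\label{topo}
On a planar one-way network, let $\xi\ge0$ satisfy $\Hc:=\sum_eH_e(\xi_e)<\infty$. Let $u_l$ satisfy \eqref{pot} with $a=a_l$, and let $w_1,\dots,w_N$ be any flows. Then
\begin{equation}\label{chain}
\Hc\le\sum_{(k,l)\text{ adjacent}}\Big(\Ec(w_k)+\Hc-\langle j^{w_k},\nabla u_l\rangle+\eta|w_k|\Big).
\end{equation}
\end{lemme}

\begin{proof}
Put $b_e=H_e(\xi_e)/\xi_e$, with $b_e=0$ if $\xi_e=0$. Young's inequality and $G_e\ge0$ give
\begin{equation}\label{young}
G_e(m)+H_e(\xi_e)\ge\xi_e\max(m,b_e).
\end{equation}
The disjoint union of rectangles
\[
R=\{(e,h,t):\ 0<h<b_e,\ 0<t<\xi_e\}
\]
has area $\Hc$. We will cover it by $2N$ sets, one for each term of \eqref{chain}.

For each $k$ and $e$, cut $(0,m^{w_k}_e]$ into intervals, with one interval of length $w_k(\sigma)$ for each passage of a path $\sigma$ through $e$. Given $(e,h,t)\in R$, define the levels $s_l=u_l(e^-)+t$. We call this point \emph{good} for an adjacent pair $(k,l)$ if the following two conditions hold.
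\begin{itemize}
\item[(a)] One has $h\le m_e^{w_k}$ and $t<\nabla u_l(e)$. Then $h$ selects a passage through $e$ of a path $\sigma$ of $w_k$.
\item[(b)] If $k$ is odd, $u_l>s_l$ at all nodes of $\sigma$ after this passage, and $u_l(\sigma^+)>s_l+\eta$. If $k$ is even, $u_l<s_l$ at all nodes of $\sigma$ before this passage, and $u_l(\sigma^-)<s_l-\eta$.
\end{itemize}

\textbf{Step 1:} the area of the points that are not good for $(k,l)$.

Write $m=m^{w_k}$ and $u=u_l$. The points violating (a) have area at most
\[
\sum_e(b_e-m_e)_+\xi_e+\sum_e m_e\big(\xi_e-(\nabla u(e))_+\big).
\]
Let $k$ be odd. Let $U_0,\dots,U_L$ be the values of $u$ along a path, and append $U_{L+1}=U_L-\eta$. Consider a level $s$ different from all these values. A passage that crosses $s$ upwards and violates (b) at this level is followed by a downward crossing of $s$. Sending it to the next downward crossing is injective. Integrating in $s$, the total length of the offending levels, summed over the passages, is at most $\sum_{i=1}^L(U_{i-1}-U_i)_++\eta$. For even $k$, prepend $U_{-1}=U_0+\eta$ and use the preceding downward crossing.

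Summing over the paths, the points that satisfy (a) but not (b) have area at most $\sum_em_e(\nabla u(e))_-+\eta|w_k|$. The total area is thus at most
\[
\sum_e\big(\xi_e\max(m_e,b_e)-m_e\nabla u(e)\big)+\eta|w_k| .
\]
By \eqref{young}, this is bounded by the term $(k,l)$ of \eqref{chain}.

\textbf{Step 2:} no point is good for all adjacent pairs.

Suppose that $(e,h,t)$ is such a point. For odd $k$, let $\rho_k:[0,1]\to\RR^2$ follow the selected path of $w_k$ from $e^+$ to its end. For even $k$, let $\rho_k$ follow it backwards from $e^-$ to its origin.

Fix $k$. Among $\rho_k$ and $\rho_{k+1}$, call $\alpha$ the curve of odd index and $\beta$ the other one. We have $u_k>s_k$ at the nodes of $\alpha$ and $u_k<s_k$ at the nodes of $\beta$. So they share no node, and by planarity they are disjoint. Since arcs are segments, \eqref{pot} and (b) give
\[
a_k\cdot\alpha>s_k,\qquad a_k\cdot\beta<s_k+\eta,\qquad a_k\cdot\alpha(1)>s_k+\eta,\qquad a_k\cdot\beta(1)<s_k .
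\]
On a square $S_k=[0,1]^2$, define
\[
\Psi(x,y)=(-1)^{k+1}\big(\rho_k(x)-\rho_{k+1}(y)\big).
\]
This is a point of $\alpha$ minus a point of $\beta$. It does not vanish, and $a_k\cdot\Psi>0$ on the two sides $\{x=1\}$ and $\{y=1\}$.

Glue the point $(0,y)$ of $S_k$ to the point $(y,0)$ of $S_{k+1}$, for all $k$ and $y$. The $N$ squares then form a closed disc. The map $\Psi$ is continuous on it, because $\rho_k(0)=\rho_{k+2}(0)$. The boundary of the disc runs through the sides $\{x=1\}\cup\{y=1\}$ of $S_1,\dots,S_N$ in turn. On the $k$-th portion, a suitable continuous argument of $\Psi$ stays at distance less than $\pi/2$ from $(2k+1)\pi/N$. So $\Psi$ winds once around $0$ along the boundary. This is impossible for a map that does not vanish on the disc.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}, part 2]
Take the flows $w_k=w_{v_k}$ of \eqref{test} and the potentials $u_l=u_{a_l}$. For planar one-way networks, \eqref{chain} holds by Lemma \ref{topo}.

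For two-way networks, we may choose $w_{k+N/2}$ to be $w_k$ with all paths reversed. Write $j_k=j^{w_k}$ and fix an arc $e$. The list
\[
j_0(e),\ \nabla u_0(e),\ j_1(e),\ \nabla u_1(e),\ \dots,\ j_{N/2}(e)=-j_0(e)
\]
contains two consecutive numbers whose product is nonpositive. The quantities $G_e(m_e^{w_k})+H_e(\xi_e)-j_k(e)\nabla u_l(e)$ are all nonnegative, and for this adjacent pair the quantity is at least $H_e(\xi_e)$. Summing over $e$ gives \eqref{chain} again.

Now move $\Hc$ to the right in \eqref{chain} and let $n\to\infty$. Lemma \ref{dual}, \eqref{test} and \eqref{pair} give
\[
2N\Big(s\tau\cos\frac\pi N-G(s)\Big)\le(2N-1)H(\kappa\tau).
\]
The supremum over $s$ is \eqref{main}.

Since $G$ is finite near $0$, there is $\tau$ with $H(\tau)>0$. Since $H$ is locally Lipschitz, $H(\tau\cos\frac\pi N)=H(\tau)-O(N^{-2})$. So \eqref{main} fails for $\kappa=1$ when $N$ is large. By continuity, it fails for all $\kappa$ close to $1$.
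\end{proof}

This proof did not use that the arcs are short.

\subsection{Two-way networks of type $q$}

Take $s=\tau=1$. Lemma \ref{dual} and \eqref{test} read
\begin{equation}\label{norms}
\limsup_n\|c\,\xi\|_{\ell^p}\le\kappa|\Omega|^{1/p},\qquad\limsup_n\|m^{w_v}/c\|_{\ell^q}\le|\Omega|^{1/q}.
\end{equation}
For large $n$ we have $\xi_e=0$ on free arcs, and we set $c_e\xi_e=0$ there.

Let $(v_i)$ be any finite family of unit vectors. On the set of arcs with $\xi_e>0$, define a probability and random variables by
\[
P_e=\frac{(c_e\xi_e)^p}{\|c\,\xi\|_{\ell^p}^p},\qquad X_i(e)=\frac{\xi_e\,j_e^{w_{v_i}}}{|\Omega|P_e},\qquad Y_k(e)=\frac{\nabla u_{v_k}(e)}{\xi_e}.
\]
Then $|Y_k|\le1$. Since $\nabla u_{v_k}$ vanishes on the other arcs, \eqref{pair} gives $\EE[X_iY_k]\to v_i\cdot v_k$. Moreover
\[
\|X_i\|_{L^q(P)}=|\Omega|^{-1}\|c\,\xi\|_{\ell^p}\,\|j^{w_{v_i}}/c\|_{\ell^q}\le\kappa+o(1).
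\]
The norm $\nu_q$ is continuous, so $\nu_q((v_i\cdot v_k))\le\kappa$. Hence $\kappa\ge K_q(d)$.

\subsection{Planar two-way networks of type $q$}

We use the fractional form of the Okamura--Seymour theorem \cite{OS}. Consider an undirected plane graph with edge capacities, and demands between vertices of its outer face. If the capacity of every cut is at least the demand it separates, then all the demands can be routed simultaneously within the capacities. In a connected graph it suffices to check the cuts with two connected sides, because every cut is a disjoint union of such cuts.

Let $\beta=\frac\pi2\|\cos\|_q$, and let $\ell$ be the perimeter of $\Omega$. Assume $0\in\Omega$. Fix a small $\delta>0$ and a large integer $M$.

\textbf{Step 1:} the terminals.

Cut $\partial\Omega$ into consecutive portions $J_1,\dots,J_M$ of length $\ell/M$. Let $I_i$ be the closed middle part of $J_i$ of length $(1-\delta)\ell/M$, and pick $x_i\in I_i$. The sets $I_i$ are at mutual distance at least $c\delta/M$, where $c>0$ depends on $\Omega$. Take smooth cutoffs $0\le\chi_i\le1$, equal to $1$ near $I_i$ and supported within distance $c\delta/(3M)$ of it, with $|\nabla\chi_i|\le CM/\delta$. Set
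\[
\Phi(x)=x+\sum_i\chi_i(x)(x_i-x).
\]
Then $\Phi=x_i$ near $I_i$, and $\int_\Omega|D\Phi|^p\le|\Omega|+C_\delta/M$. Let $\xi$ be given by Lemma \ref{dual} for this map.

Let $A_i=\{tx:\ x\in I_i,\ 1-r\le t\le2\}$, with $r>0$ so small that $\Phi=x_i$ near $A_i\cap\Ob$. Let $T_i$ consist of the nodes in $A_i$ and the endpoints of the arcs that meet $A_i$. For large $n$ the arcs are short, so the sets $T_i$ are disjoint and $\Phi=x_i$ on $T_i$.

Identify each $T_i$ to one vertex $t_i$, add a cycle $t_1t_2\dots t_Mt_1$, and keep the connected component of this cycle. The resulting graph is planar, with the cycle as its outer boundary. To see this, collapse each topological disc $A_i$ to a point in $2\Ob$, and contract what remains of the arcs that met it. The boundary of $2\Ob$ becomes the cycle.

Give the new edge $t_it_{i+1}$ the length $|x_i-x_{i+1}|$, and the old arcs the lengths $\xi_e$. A simple path between terminals splits at the terminals into at most $M$ pieces. Hence the distance from $t_i$ to $t_k$ is at least $|x_i-x_k|-M\eta$.

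\textbf{Step 2:} capacities and demands.

Choose a finite set $D$ of unit vectors, with its uniform probability, such that
\[
\|\det(v,z)\|_{L^q(v\in D)}\ge(\|\cos\|_q-\delta)|z|\quad\text{for all }z\in\RR^2.
\]
With the flows \eqref{test} for $s=1$, give each old arc the capacity $\bar m_e=\|m_e^{w_v}\|_{L^q(v\in D)}$. By \eqref{norms}, $\limsup\|\bar m/c\|_{\ell^q}\le|\Omega|^{1/q}$. Give each new edge the capacity $2\delta\ell$. Let $\bar\gamma$ be the average of $\gamma_v$ over the whole unit circle. The demand from $t_i$ to $t_k$ is $\beta\bar\gamma(J_i\times J_k)$.

Consider a cut with connected sides that separates some terminals. By planarity it splits the cycle into two intervals. These correspond to two complementary portions of $\partial\Omega$. Let $z$ be the vector joining their common endpoints. The $\gamma_v$-mass of the chords with one end in each portion is $|\det(v,z)|$. So the separated demand is $\beta\frac2\pi|z|=\|\cos\|_q|z|$.

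Both marginals of $\gamma_v$ are bounded by arc length on $\partial\Omega$. The chords with an end outside the interiors of the $A_i$ thus have mass at most $2\delta\ell$. Since $\gamma^{w_v}\to\gamma_v$, for large $n$ the loads $m_e^{w_v}$ add up to at least $|\det(v,z)|-3\delta\ell$ on the cut. This is uniform in the cut, as there are finitely many pairs of intervals. By Minkowski's inequality, the old arcs of the cut have total capacity at least $\|\cos\|_q|z|-4\delta\ell$. The two new edges of the cut supply the missing $4\delta\ell$.

\textbf{Step 3:} conclusion.

By the Okamura--Seymour theorem the demands can be routed. Bounding the total length of this routing from above and from below gives
\[
\sum_e\bar m_e\xi_e+2\delta\ell^2\ge\beta\sum_{i,k}\bar\gamma(J_i\times J_k)\big(|x_i-x_k|-M\eta\big).
\]
The measure $\bar\gamma$ has mass at most $\ell$, and $\int|y-x|\,d\bar\gamma=|\Omega|$. Applying H\"older's inequality and letting $n\to\infty$, we get
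\[
\kappa|\Omega|^{1/q}\big(|\Omega|+C_\delta/M\big)^{1/p}+2\delta\ell^2\ge\beta\big(|\Omega|-2\ell^2/M\big).
\]
Let $M\to\infty$ and then $\delta\to0$. This gives $\kappa\ge\beta$.

\section{Proof of the upper bounds}

\subsection{Periodic patterns}

A \emph{pattern} is a $\ZZ^d$-periodic network in $\RR^d$, one-way or two-way, with finitely many nodes and arcs per period. An arc belongs to the cell $k+[0,1)^d$ that contains $e^-$, and $E_0$ is the set of arcs of one cell. The pattern carries periodic numbers $\xi_e,\lambda_e\ge0$, which vanish on the same arcs, with $\sum_{E_0}\lambda_e=1$. For $m\in\RR^{E_0}$ we set
\[
[m]_q=\|\xi m/\lambda\|_{L^q(\lambda)} .
\]
We speak of a \emph{$(q,\kappa)$-pattern} if there are a constant $C$ and a node $o$ such that:
\begin{itemize}
\item[(P1)] every path satisfies $\xi(\sigma)\ge|\sigma^+-\sigma^-|-C$;
\item[(P2)] for every $z\in\ZZ^d$ there is a path $\sigma_z$ from $o$ to $o+z$ with $[n_z]_q\le\kappa|z|+C$, where $n_z(e)$ counts its passages through the translates of $e$.
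\end{itemize}
Let $\Nc_\ep$ be the part in $\Ob$ of the pattern scaled by $\ep$. The arcs with $\lambda_e=0$ are free, and the others have the cost
\begin{equation}\label{cost}
G_e(m)=\ep^d\lambda_e\,G\Big(\frac{\xi_em}{\kappa\lambda_e\ep^{d-1}}\Big).
\end{equation}
If $G=G_q$, this network is of type $q$.

\begin{lemme}\label{pattern}
Suppose that $G=G_q$, or that $q=\infty$ and $G$ is any superlinear cost function. For a $(q,\kappa)$-pattern, the networks $\Nc_\ep$ have distortion $\kappa$ as $\ep\to0$.
\end{lemme}

\begin{proof}
\textbf{Condition (B).} Let $w_\ep$ be flows of bounded cost with $\gamma^{w_\ep}\to\gamma$. Define $f_\ep$ on each scaled cell as $\ep^{1-d}\sum\xi_em_e$, where the sum is over the arcs of that cell. Jensen's inequality gives $\int G(f_\ep/\kappa)\le\Ec(w_\ep)$. Take a subsequence along which the costs tend to their lower limit. By superlinearity, we may assume that $f_\ep$ converges weakly in $L^1$ to some $f$, and then $\int G(f/\kappa)\le\liminf\Ec(w_\ep)$.

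Cut every path each time its $\xi$-length since the last cut reaches $\ep^{-1/2}$. Replace each piece by its chord. This defines $Q_\ep\in\Qc(\gamma^{w_\ep})$. By (P1), each piece has diameter $O(\sqrt\ep)$. For each piece but the last, the length of the chord is at most $\ep(1+C\sqrt\ep)$ times the $\xi$-length of the piece. So $\int\varphi\,di_{Q_\ep}\le\int\varphi f_\ep+o(1)$ for continuous $\varphi\ge0$. By \eqref{comp} there is $Q\in\Qc(\gamma)$ with $i_Q\le f$. Hence $V(\gamma/\kappa)\le\int G(f/\kappa)$.

\textbf{Condition (A).} Assume $0\in\Omega$, and let $Q\in\Qc(\gamma)$ have finite cost. By a diagonal argument, it suffices to build flows whose plans converge to a measure arbitrarily close to $\gamma$, and whose costs exceed $\int G(i_Q)$ by an arbitrarily small amount.

Fix $t<1$ close to $1$. Let $Q'$ be $t^d$ times the image of $Q$ under $x\mapsto tx$, so that $i_{Q'}(x)=t\,i_Q(x/t)$. Let $\rho\ge0$ be a smooth mollifier of small support, with $t\Ob+\operatorname{supp}\rho\subset\Omega$. Put $f=\rho*i_{Q'}$. Then $\int G(f/t)\le\int G(i_Q)$, and by convexity
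\begin{equation}\label{slack}
\int_\Omega G(f+2\delta)\le\int_\Omega G(i_Q)+|\Omega|\,G\Big(\frac{2\delta}{1-t}\Big).
\end{equation}
The last term tends to $0$ with $\delta$.

Replace the curves of $Q'$ by inscribed polygons, and discretize the law of their vertices. This gives finitely supported measures $Q''$ on polygons of $t\Ob$, whose plans and intensities converge to those of $Q'$. Choose one whose plan is close to that of $Q'$ and which satisfies $\rho*i_{Q''}\le f+\delta$ everywhere.

Let $L=\lfloor\ep^{-1/2}\rfloor$, and consider a polygon of mass $\omega$. To each side $[a,b]$ associate a point $z\in\ZZ^d$ nearest to $(b-a)/(L\ep)$. Start at a point of $\ep(o+\ZZ^d)$ nearest to the first vertex. For each side in turn, follow $L$ consecutive translates of $\ep\sigma_z$. Since $\xi(\sigma_z)\le[n_z]_q$, each of them has diameter $O(\sqrt\ep)$ by (P1) and (P2). The resulting path therefore follows the polygon within $O(\sqrt\ep)$. For each $y\in\ep\ZZ^d$, give its translate by $y$ the mass $\omega\ep^d\rho(y)$. For small $\ep$ this defines a flow on $\Nc_\ep$. Its plan converges to the plan of $Q''$ averaged over translations with the weight $\rho$, which is close to $\gamma$.

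Each passage is moved onto a given arc of its class by exactly one translation. So, in the cell containing $x$, the side $[a,b]$ contributes loads at most
\[
\omega\,\ep^dL\,n_z(e)\Big(\int_0^1\rho\big(x-a-s(b-a)\big)ds+o(1)\Big),
\]
uniformly in $x$. By (P2), $\ep L[n_z]_q\le\kappa|b-a|+o(1)$. Summing over sides and polygons, the loads $m$ of that cell satisfy
\[
\frac{[m]_q}{\kappa\ep^{d-1}}\le\rho*i_{Q''}(x)+o(1)\le f(x)+2\delta .
\]
Under either hypothesis on $G$, the cell costs at most $\ep^dG(f(x)+2\delta)$. This holds for every $x$ in the cell, and all loaded cells lie in $\Omega$. So \eqref{slack} bounds the total cost.
\end{proof}

For two-way patterns we check (P2) with circulations. A \emph{circulation} is a periodic real function $j$ on the arcs with zero divergence at every node. Its \emph{flux} is $\sum_{E_0}j_e(e^+-e^-)$.

\begin{lemme}\label{round}
Consider a connected two-way pattern. If every $z\in\ZZ^d$ is the flux of a circulation $j$ with $[j]_q\le\kappa|z|$, then (P2) holds.
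\end{lemme}

\begin{proof}
We work on the finite quotient graph. Any path from $o$ to $o+z$ gives an integer circulation $j'$ of flux $z$. The flux of a circulation does not change if each node is replaced by the corner of its cell. The space of circulations with zero flux is thus defined by integer equations, and it has an integer basis. Rounding the coordinates of $j-j'$ in this basis gives an integer circulation of flux $z$ at bounded distance from $j$.

Regard it as a collection of directed passages, and add two opposite passages on each arc. The resulting directed multigraph is connected and balanced. An Euler circuit starting at $o$ lifts to the required path.
\end{proof}

By Remark \ref{diag}, it now suffices to build patterns whose constants approach the announced values.

\subsection{One-way networks}

Fix $R>\sqrt d$ and $a\in(0,1)^d$. For each $k\in\ZZ^d$, put an arc from $k$ to $k+a$, with $\xi=R$ and $\lambda=1$. Add free arcs from $k+a$ to $k+z$ for all $z\in\ZZ^d$ with $0<|z|\le R$.

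Paths alternate between the two kinds of arcs, which gives (P1). Rounding equally spaced points of the segment $[0,z]$ shows that $z$ is reached after at most $|z|/(R-\sqrt d)+1$ passages through arcs of the first kind. So this is an $(\infty,\kappa)$-pattern with $\kappa=R/(R-\sqrt d)$. Letting $R\to\infty$ proves part 1 of Theorem \ref{th1}.

\subsection{Two-way networks}

Write $K=K_q(d)$ and fix $\delta>0$. Let $D$ be a finite set of unit vectors whose convex hull contains the ball of center $0$ and radius $1/(1+\delta)$. There are a finite probability space, with weights $P_r>0$, and random variables such that
\[
\EE[X_vY_{v'}]=v\cdot v',\qquad\|X_v\|_{L^q}\le K+\delta,\qquad|Y_{v'}|\le1\qquad(v,v'\in D).
\]
We want a network in which the $X_v$ are flows and the $Y_{v'}$ are gradients. For this we place the nodes in the space $\RR^D$ of values of the potentials, within a wide tube around the linear potentials.

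\textbf{Step 1:} the network.

Let $k=\#D-d$. Choose a linear isomorphism $T:\RR^d\times\RR^k\to\RR^D$ with $T(x,0)=(x\cdot v')_{v'\in D}$, and set $|\zeta|_T=\|T\zeta\|_\infty$. Let $b_r=T^{-1}(Y_{v'}(r))_{v'\in D}$. Then
\[
|(x,0)|_T\ge\frac{|x|}{1+\delta},\qquad|b_r|_T\le1,\qquad\sum_rP_rX_v(r)\,b_r=(v,0).
\]
For a large integer $M$, choose nonzero vectors $\zeta_r\in\ZZ^{d+k}$ at bounded distance from $Mb_r$. Then $|\zeta_r|_T\le(1+\delta)M$, and
\begin{equation}\label{err}
(v,0)-\frac1M\sum_rP_rX_v(r)\,\zeta_r=O(1/M).
\end{equation}

Let $\Lambda=\{1,\dots,L\}^k$, with $L$ much larger than $M$. The nodes are the points $(x,y)\in\ZZ^d\times\Lambda$. We draw $(x,y)$ at $x+\iota(y)$, where $\iota:\Lambda\to[0,1)^d$ is injective. There are two kinds of arcs.
\begin{itemize}
\item A \emph{main} arc of class $r$ joins any two nodes that differ by $\zeta_r$. It has $\xi=(1+\delta)^2M$.
\item An \emph{auxiliary} arc joins any two nodes that differ by a basis vector $\mathbf e_i$ of $\ZZ^{d+k}$. It has $\xi=(1+\delta)|\mathbf e_i|_T$.
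\end{itemize}
This network is connected. A path with increment $(x,y)$ has $\xi$-length at least $(1+\delta)|(x,y)|_T$. Since $y$ is bounded, (P1) holds.

\textbf{Step 2:} the circulations.

Let $\omega_r$ be the unit flow around the following loop of $\ZZ^{d+k}$: it takes the main arc from $0$ to $\zeta_r$, and returns to $0$ along auxiliary arcs. Let $\alpha_i$ be the unit flow on the auxiliary arc from $0$ to $\mathbf e_i$. Let $\Lambda'$ be obtained from $\Lambda$ by removing a boundary layer, of width depending on $M$ but not on $L$, so that the loops based in $\ZZ^d\times\Lambda'$ stay in the network. For $v\in D$, let $j_v$ be the sum of the translates by $\ZZ^d\times\Lambda'$ of
\[
\frac1{\#\Lambda'}\Big(\frac1M\sum_rP_rX_v(r)\,\omega_r+\sum_{i\le d}v_i\,\alpha_i\Big),
\]
where $v_i$ denotes the $i$-th coordinate of $v$. This is a circulation of flux $v$.

On main arcs of class $r$ we have $|j_v|\le P_r|X_v(r)|/(M\#\Lambda')$. On an auxiliary arc of direction $\mathbf e_i$ far from the boundary of $\Lambda$, the number $\#\Lambda'\cdot j_v$ is the $i$-th coordinate of \eqref{err}. There remain $O_M(L^{k-1})$ auxiliary arcs per period, and on these $\#\Lambda'\cdot j_v=O_M(1)$. Therefore
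\[
\sum_{e\in E_0\text{ auxiliary}}\xi_e\max_{v\in D}|j_v(e)|=O(1/M)+O_M(1/L).
\]
Choose $M$, and then $L$, so that this is less than $\delta$ and $\#\Lambda\le(1+\delta)\#\Lambda'$.

\textbf{Step 3:} the weights.

Put $\lambda_e=P_r/\#\Lambda'$ on main arcs of class $r$. On auxiliary arcs choose positive weights $\lambda_e\ge\xi_e\max_v|j_v(e)|$ with sum at most $\delta$. The total weight $\Sigma$ of a cell is at most $1+2\delta$.

The ratio $\xi|j_v|/\lambda$ is at most $(1+\delta)^2|X_v(r)|$ on main arcs, and at most $1\le K$ on auxiliary arcs. Its $L^q(\lambda)$ norm is thus at most $(1+\delta)^2(1+2\delta)^{1/q}(K+\delta)$. Dividing the weights by $\Sigma$ multiplies this norm by $\Sigma^{1/p}$.

Finally, every $z$ is a nonnegative combination of vectors of $D$ with total coefficient at most $(1+\delta)|z|$. By Lemma \ref{round}, we obtain a $(q,\kappa)$-pattern with
\[
\kappa=(1+\delta)^3(1+2\delta)(K+\delta).
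\]
Letting $\delta\to0$ completes the proof of part 1 of Theorem \ref{th2}.

\begin{Rem}
If $d\ge3$, the crossings can be removed from both constructions. Cut each arc in three, share $\xi_e$ and $\lambda_e$ equally, and move the new nodes periodically into general position. This preserves (P1) and (P2).
\end{Rem}

\subsection{Planar two-way networks}\label{lines}

Take pairwise non-parallel vectors $k_1,\dots,k_N\in\ZZ^2\setminus\{0\}$, with $N\ge2$, and put $\theta_i=k_i/|k_i|$. Let $|z|_q$ be the $L^q$ norm of $i\mapsto\theta_i\cdot z$ under the uniform probability. Set
\[
\alpha=\frac1{\min_{|v|=1}|v|_1},\qquad\kappa=\alpha\max_{|v|=1}|v|_q .
\]

The lines $\{k_i\cdot x\in\ZZ\}$ cut the plane into convex polygons. Put a node at the barycenter of each polygon and at the midpoint of each side. Join each barycenter to the midpoints of the sides of its polygon. This network is periodic, connected and planar. An arc has class $i$ if the corresponding side is normal to $k_i$. If that side has length $s_e$, we set
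\[
\xi_e=\frac{\alpha}{2N|k_i|},\qquad\lambda_e=\frac{s_e}{2N|k_i|}.
\]
The lines normal to $k_i$ have length $|k_i|$ per period, so each class has total weight $1/N$.

On the nodes, let $g_i(x)=k_i\cdot x$ if this is an integer, and $g_i(x)=\lfloor k_i\cdot x\rfloor+\frac12$ otherwise. Then $|g_i-k_i\cdot x|\le\frac12$. Moreover $|\nabla g_i|$ is $\frac12$ on arcs of class $i$ and $0$ on the others. A path with displacement $z$ therefore uses at least $2|k_i\cdot z|-2$ arcs of class $i$. Its $\xi$-length is at least $\alpha|z|_1-C\ge|z|-C$, which is (P1).

Let $j_z(e)$ be the flux of the constant field $z$ out of the polygon through the side corresponding to $e$. By the divergence theorem, $j_z$ is a circulation of flux $z$. On arcs of class $i$ we have $\xi|j_z|/\lambda=\alpha|\theta_i\cdot z|$, so $[j_z]_q\le\kappa|z|$. Lemma \ref{round} gives (P2).

When the $\theta_i$ become equidistributed, $\kappa$ tends to $\|\cos\|_q/\|\cos\|_1=\frac\pi2\|\cos\|_q$. This completes the proof of Theorem \ref{th2}.

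For the upper bound in Remark \ref{open}, replace each arc $[x,y]$ by a thin rhombus with vertices $x,a,y,b$. Take free one-way arcs $x\to a$, $y\to a$, $b\to x$, $b\to y$, and an arc $a\to b$ carrying $\xi_e$ and $\lambda_e$. This gives a planar one-way $(q,\kappa)$-pattern.

\section{The long-term variant}

In the long-term problem only the marginals $f_-$ and $f_+$ of the plan are prescribed. Let $W(f_-,f_+)$ be the infimum of $V(\gamma)$ over the plans with these marginals, and define $W_\Nc$ in the same way. Users may now exchange destinations, and this removes the obstruction.

\begin{theo}
Let $d=2$, $1<q\le\infty$ and $G=G_q$. There is a sequence of planar two-way networks of type $q$ such that $W_{\Nc_n}$ $\Gamma$-converges to $W$.
\end{theo}

\begin{proof}
Take the networks $\Nc_\ep$ of Subsection \ref{lines}. The $\Gamma$-limsup inequality follows from (A).

Let $w_\ep$ be flows of bounded cost whose marginals converge to $f_\pm$, and let $j$ denote their net flows. On each scaled cell define
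\[
F_\ep=\frac1\ep\sum_ej_e\,(e^+-e^-),\qquad\phi_{i,\ep}=\frac1{\ep|k_i|}\sum_ej_e\,\nabla g_i(e).
\]
The sums are over the arcs of the cell, with endpoints taken in the unscaled pattern. No arc is free, so these functions are bounded in $L^q$ and $\ep\sum_em_e$ is bounded. Jensen's inequality on each class gives
\[
\Ec(w_\ep)\ge\int\frac1N\sum_iG_q\Big(\frac\alpha\kappa|\phi_{i,\ep}|\Big).
\]

Along a subsequence, $F_\ep$ converges weakly (weakly-$\star$ if $q=\infty$) to a field $F$ supported in $\Ob$. By \eqref{parts}, $\operatorname{div}F=f_--f_+$ in $\RR^2$. The function $g_i-k_i\cdot x$ is bounded, so summation by parts along each path gives, for smooth $\varphi$,
\[
\Big|\int\varphi\,(\phi_{i,\ep}-\theta_i\cdot F_\ep)\Big|\le C\ep|w_\ep|+C\ep^2\sum_em_e\to0 .
\]
Hence the lower limit of the costs along this subsequence is at least
\[
\int G_q\Big(\frac\alpha\kappa|F|_q\Big)\ge\int G_q\Big(\frac{|F|}{\kappa'}\Big),\qquad\kappa'=\frac{\max_{|v|=1}|v|_q}{\min_{|v|=1}|v|_q}.
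\]

By the flow decomposition theorem \cite{S}, for any such field $F$ there is a measure $Q$ on curves in $\Ob$, with initial marginal $f_-$ and final marginal $f_+$, such that $i_Q\le|F|$. The last integral is therefore at least $W(f_-/\kappa',f_+/\kappa')$. As the $\theta_i$ become equidistributed, $\kappa'$ tends to $1$. The diagonal argument of Remark \ref{diag}, applied to $W$, concludes the proof.
\end{proof}

\end{document}
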